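# The Overestimation of Optimal Slope Tuples and Slope Forms for Multivariate Polynomials

Claude

*Autonomous unpublished manuscript*

**Keywords:** slope tuple, interval analysis, range enclosure, overestimation, Bernstein inequality, Grothendieck inequality

**MSC 2020:** 65G20, 65G40, 41A17

## Abstract

We determine how sharp a range enclosure based on slopes can be for a polynomial of total degree at most $d$ in $n$ variables, when the slopes are taken at the midpoint of the box. In the worst case, the best second-order slope tuple overestimates the diameter of the range by a factor of exact order $d\min\{d,\sqrt n\}$, which is bounded in $n$. For the best componentwise tuples and $d\ge3$, the exact order is $dn$. Second-order tuples computed automatically from any smooth function expression lose a factor of order at least $d^2\sqrt n$ for $d\ge2$. For slope forms of fixed order $k$ with $3\le k\le d$, the exact order is $d^kn^{1-2/k}$. For $k=2$ with the exact gradient, it is $d^2$ up to a squared logarithm. The upper bounds are existence results and do not provide an efficient algorithm.

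## 1 Introduction

Interval slopes [9] enclose the range of a function on a box by a centered form. Second-order slopes were considered by Shen and Wolfe [15]. Schnurr [14] defined second-order slope tuples and gave two ways of obtaining them for functions of $n$ variables. The first propagates an interval vector and an interval matrix through the function expression. The second treats one variable at a time, following Hansen [8] and Ratz [13]. The second was at least as sharp as the first in five of the six multivariate examples in [14].

Such forms are usually judged by their order of convergence as the box shrinks and the function stays fixed [7, 17]. There are also complexity results for a growing number of variables [10]. Neither tells us which part of the overestimation is caused by the algorithm and which part is inherent in the definition of a slope tuple.

Here we separate these two parts for polynomials of total degree at most $d$, with the midpoint as center. We divide the diameter of the best enclosure of a given type by the diameter of the range, and take the worst polynomial. Up to constant factors, which depend on $k$ in the third row and are absolute elsewhere, the results are as follows.

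| Type of enclosure | Overestimation factor | Theorem |
|---|---|---|
| first-order slope form, or second-order slope tuple | $d\min\{d,\sqrt n\}$ | 4.1 |
| second-order slope form with exact gradient, $d\ge2$ | between $d^2$ and $d^2\log^2(2\min\{d,n\})$ | 4.3 |
| slope form of order $k$, $3\le k\le d$ | $d^k\,n^{1-2/k}$ | 4.4 |
| componentwise tuples, best order of the variables, $d\ge3$ | $d\,n$ | 5.2 |
| automatic second-order tuple, best smooth expression, $d\ge 2$ | at least $d^2\sqrt n$ | 5.3 |

For fixed degree, both methods of [14] can thus miss the best slope tuple by a power of $n$. Moreover, two is the highest order at which a slope form can avoid such a loss.

The closest earlier results lie outside interval analysis. Anshu, Ben-David and Kundu [2] and Agarwal and Ben-David [1] bound the fractional block sensitivity of polynomials on the discrete cube by $O(d^2)$. This is the discrete counterpart of the case $n\ge d^2$ in the first row, and Lemma 3.1 is a weighted version of their argument. For $d=2$, the second row follows from Grothendieck's inequality (see [12]). Its multilinear extensions by Blei [3] and Tonge [16] are stated with constants exponential in the degree (see [6]). In the language of dominated polynomials, it is known that no bound independent of $n$ holds for $k\ge3$ [5]. What we add is the joint dependence on $n$ and $d$. The main tool is Theorem 3.3, which treats small and large coordinates of a point simultaneously.

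Section 2 defines the overestimation factors and reduces them to a problem about weights. Section 3 constructs such weights for trigonometric polynomials. In Section 4, we derive the bounds for optimal enclosures. Section 5 deals with the two methods of [14].

For an interval $[a]=[\underline a,\overline a]$ we write $\operatorname{diam}[a]=\overline a-\underline a$ and $|[a]|=\max\{|\underline a|,|\overline a|\}$. All forms considered are invariant under shifting and scaling the variables. Hence, we always take the box $Q=[-1,1]^n$ and the center $x_0=0$. By $f(Q)$ we mean the exact range, and $\|f\|=\max_Q|f|$. The unit vectors are $e^i$, and $T_r$ is the Chebyshev polynomial of degree $r$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. A subscript $k$ allows the constants to depend on $k$.

We use two classical inequalities. By *Bernstein's inequality* [4], a finite sum $g(s)=\sum a_\lambda e^{\mathrm i\lambda s}$ with real frequencies $|\lambda|\le\sigma$ satisfies $\sup_{\mathbb R}|g'|\le\sigma\sup_{\mathbb R}|g|$. By *Markov's inequality*, a polynomial $g$ of degree at most $D$ satisfies $|g'(0)|\le2D^2\max_{[0,1]}|g|$.

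## 2 Slope Tuples and Overestimation Factors

In this section, $f$ is a real polynomial in $n$ variables of total degree at most $d$.

**Definition 2.1** (cf. [14, Definition 5.4]) A *second-order slope tuple* for $f$ consists of intervals $F_{x_0}\subseteq F_x$, interval vectors $\delta F_{x_0},\delta F$ and an interval matrix $\delta_2F$ such that $f(Q)\subseteq F_x$, $f(0)\in F_{x_0}$, $\nabla f(0)\in\delta F_{x_0}$, and

$$f(x)-f(0)\in\delta F^Tx,\qquad f(x)-f(0)\in\delta F_{x_0}^Tx+x^T\delta_2F\,x \tag{1}$$

for all $x\in Q$. It yields the range enclosure

$$S_{m;2}:=F_{x_0}+\delta F_{x_0}^TQ+Q^T\delta_2F\,Q .$$

**Definition 2.2** Let $P_{k-1}f$ be the Taylor polynomial of degree $k-1$ at $0$, and let $R_kf:=f-P_{k-1}f$. A *slope enclosure of order $k$* is a family of intervals $[a]_\alpha$, indexed by the multi-indices with $|\alpha|=k$, such that

$$R_kf(x)\in\sum_{|\alpha|=k}[a]_\alpha\,x^\alpha,\qquad x\in Q .$$

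The corresponding *slope form* is

$$S^{(k)}:=(P_{k-1}f)(Q)+\sum_{|\alpha|=k}[a]_\alpha\,Q^\alpha ,$$

where $Q^\alpha$ is the range of $x^\alpha$ on $Q$.

**Remark 2.3** For $k=1,2$, these are the slope enclosures of [14, Definitions 5.1 and 5.3], with the matrix entries $(i,j)$ and $(j,i)$ combined. A tuple is more flexible than an enclosure of order two, because $\delta F_{x_0}$ may be wider than the gradient. For $k\ge3$ we allow the exact range of the Taylor polynomial, as in [7]. Our lower bounds are therefore caused by the slope term alone.

**Definition 2.4** The *overestimation factors* are

$$\Gamma_k(n,d):=\sup_f\,\inf\frac{\operatorname{diam}S^{(k)}}{\operatorname{diam}f(Q)},\qquad \Gamma_{\rm t}(n,d):=\sup_f\,\inf\frac{\operatorname{diam}S_{m;2}}{\operatorname{diam}f(Q)} .$$

The suprema run over the nonconstant polynomials of degree at most $d$. The infima run over all slope enclosures of order $k$ and over all second-order slope tuples, respectively.

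For upper bounds we may assume $f(Q)=[-1,1]$. For lower bounds we use examples with $\|f\|\le1$, so that $\operatorname{diam}f(Q)\le2$.

**Lemma 2.5** Let $h$ be a univariate polynomial of degree at most $d$, and let $\delta h$ be the polynomial $(h(s)-h(0))/s$.

a) We have $\|\delta h\|\le2d\,\|h\|$.

b) If $|h(s)|\le A(1+d|s|)$ on $[-1,1]$, then $\|\delta h\|\le18dA$.

**Proof:** Bernstein's inequality for $h(\sin\vartheta)$ gives

$$|h(s)-h(s')|\le d\,\|h\|\,|\arcsin s-\arcsin s'|. \tag{2}$$

Since $|\arcsin s|\le2|s|$, we get a).

For b), let $s_0=1/(4d)$. If $|s|\ge s_0$, then $|\delta h(s)|\le A(2/|s|+d)\le9dA$. If $|s|<s_0$, we apply (2) to $\delta h$, with $s'$ the nearer one of the points $\pm s_0$. This gives $|\delta h(s)|\le9dA+\frac12\|\delta h\|$, and b) follows. □

If $h(s)=f(sy)$ with $y\in Q$, then

$$R_kf(sy)=s^k\,\delta^kh(s), \tag{3}$$

and the homogeneous part of $f$ of degree $l$ has the value $\delta^lh(0)$ at $y$.

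**Lemma 2.6** Let $\|f\|\le1$ and

$$W_k(f):=\inf\Big\{\sum_{i=1}^nw_i\ \Big|\ w_i\ge0,\ \ |R_kf(x)|\le\sum_{i=1}^nw_i|x_i|^k\ \text{ for all }x\in Q\Big\}.$$

Then, we have

$$W_k(f)\le\inf\operatorname{diam}S^{(k)}\le2W_k(f)+4(2d)^{k-1},$$

$$W_1(f)\le\inf\operatorname{diam}S_{m;2}\le2W_1(f).$$

**Proof:** Diameters add under interval addition, and $0,1\in Q^\alpha$. Hence, $\operatorname{diam}S^{(k)}\ge\sum_\alpha|[a]_\alpha|$. This sum is at least $W_k(f)$ because $|x^\alpha|\le\sum_i\frac{\alpha_i}k|x_i|^k$.

Conversely, admissible weights give a slope enclosure with $[a]_{ke^i}=[-w_i,w_i]$ and all other entries zero. By (3) and Lemma 2.5 a), the range of $P_{k-1}f$ has diameter at most $2\sum_{l=1}^{k-1}(2d)^l\le4(2d)^{k-1}$.

Given a tuple, set $w_i=|(\delta F_{x_0})_i|+\sum_j|(\delta_2F)_{ij}|$. By (1), these weights are admissible for $W_1(f)$. Furthermore, $\operatorname{diam}S_{m;2}\ge\sum w_i$, even if the squares in $S_{m;2}$ are evaluated as $[0,1]$.

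Conversely, admissible weights for $W_1(f)$ satisfy $|\partial_if(0)|\le w_i$. So we may take $F_x=f(Q)$, $F_{x_0}=f(0)$, $\delta F_{x_0}=\delta F=([-w_i,w_i])_i$ and $\delta_2F=0$. □

## 3 The construction of weights for trigonometric polynomials

Let $\mathcal T$ be the finite-dimensional space of real-valued functions

$$\Phi(\theta)=\sum_{\xi\in\mathbb Z^n,\ \|\xi\|_1\le d}a_\xi\,e^{\mathrm i\,\xi^T\theta/d},\qquad\theta\in\mathbb R^n,$$

with the supremum norm on $\mathbb R^n$. The directional derivative $\partial_y$ maps $\mathcal T$ into itself. Bernstein's inequality for $s\mapsto\Phi(\theta+sy)$ shows that its operator norm satisfies

$$\|\partial_y\|\le\|y\|_\infty. \tag{4}$$

The operator $\exp(\partial_y)$ is the translation by $y$, and it is an isometry of $\mathcal T$.

First, we estimate the effect of a sparse random perturbation on an algebraic polynomial. The proof uses the Chebyshev substitution of [2] (see also [1]), followed by a symmetrization as in [11].

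**Lemma 3.1** Let $Y$ be a random vector in $\{-1,0,1\}^N$ with $\mathbb P(Y_l\ne0)\le q_l$. Let $G$ be a real polynomial in $N$ variables such that $\sum_l\alpha_l\sqrt{q_l}\le\kappa$ for every monomial $y^\alpha$ of $G$. Then,

$$|\mathbb E\,G(Y)-G(0)|\le\frac{\pi^2}2\,\kappa^2\,\|G\| ,$$

where $\|G\|$ is the maximum of $|G|$ on $[-1,1]^N$.

**Proof:** Let $M$ be a large integer. We form a list $y^1,\dots,y^K$ in which each $y$ occurs $\lfloor M\,\mathbb P(Y=y)\rfloor$ times. The sets $B_l^\pm=\{\nu\mid y_l^\nu=\pm1\}$ have at most $Mq_l$ elements. With $D_l=\lfloor\frac\pi2\sqrt{Mq_l}\rfloor+1$, we define

$$\chi_l^\pm(z):=\frac12-\frac12\,T_{D_l}\Big(1-2\sin^2\Big(\frac\pi{2D_l}\Big)\sum_{\nu\in B_l^\pm}z_\nu\Big),\qquad z\in\{0,1\}^K .$$

The argument of $T_{D_l}$ lies in $[-1,1]$, so $0\le\chi_l^\pm\le1$. Furthermore, $\chi_l^\pm(0)=0$, and $\chi_l^\pm(e^\nu)$ equals $1$ for $\nu\in B_l^\pm$ and $0$ otherwise.

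Let $\widetilde G(z)$ arise from $G$ by substituting $y_l=\chi_l^+(z)-\chi_l^-(z)$. Then, $|\widetilde G|\le\|G\|$ on $\{0,1\}^K$, $\widetilde G(0)=G(0)$ and $\widetilde G(e^\nu)=G(y^\nu)$. The degree of $\widetilde G$ is at most $D:=\frac\pi2\kappa\sqrt M+\deg G$.

Let $g(s)$ be the expectation of $\widetilde G(z)$ when the $z_\nu$ are independent and equal to $1$ with probability $s$. This is a polynomial of degree at most $D$, and $|g|\le\|G\|$ on $[0,1]$. By Markov's inequality,

$$\Big|\sum_{\nu=1}^K\big(G(y^\nu)-G(0)\big)\Big|=|g'(0)|\le2D^2\|G\| .$$

We divide by $M$ and let $M\to\infty$. □

Next, we split a general perturbation into binary scales. On a scale of size $u\ge1/8$, a function in $\mathcal T$ is close to a polynomial of degree $8u$, whatever the value of $d$.

**Lemma 3.2** Let $X$ be a random vector in $\mathbb R^n$, let $q(u):=\max_i\mathbb P(|X_i|\ge u)$, and let $u_j:=2^{j-3}$. If

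$$\sum_{j\ge0}u_j\sqrt{q(u_j)}\le\frac1{40}, \tag{5}$$

then $\|\mathbb E\,\Phi(\,\cdot+X)-\Phi\|\le\frac12\|\Phi\|$ for all $\Phi\in\mathcal T$.

**Proof:** By translation invariance, it suffices to show $|\mathbb E\,\Phi(X)-\Phi(0)|\le\frac12$ for $\|\Phi\|=1$. We reduce each $X_i$ modulo $2\pi d$ into $[-\pi d,\pi d]$. This preserves $\Phi(X)$ and does not increase $|X_i|$. The binary expansions of the $|X_i|$ now give, for some finite $J$,

$$X=\sum_{j=0}^Ju_jY_j+V,\qquad Y_j\in\{-1,0,1\}^n,\quad\|V\|_\infty\le\tfrac18 .$$

Here, $(Y_j)_i\neq0$ implies $|X_i|\ge u_j$. By (4), omitting $V$ changes $\Phi(X)$ by at most $\frac18$.

For $y\in Q$, let

$$E_j(y):=\sum_{l=0}^{2^j}\frac{(u_j\partial_y)^l}{l!}.$$

By (4), we have

$$\|E_j(y)-\exp(u_j\partial_y)\|\le\sum_{l>2^j}8^{-l}\,\frac{(2^j)^l}{l!}\le\frac18\Big(\frac e8\Big)^{2^j}=:\varepsilon_j ,$$

and $\sum_j\varepsilon_j<\frac1{10}$. We define the polynomial

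$$G(y_0,\dots,y_J):=\big(E_0(y_0)\cdots E_J(y_J)\,\Phi\big)(0),\qquad y_j\in Q .$$

It has degree at most $2^j$ in the block of variables $y_j$, and $G(0)=\Phi(0)$. Since translations are isometries,

$$\Big|G(y_0,\dots,y_J)-\Phi\Big(\sum_ju_jy_j\Big)\Big|\le\prod_j(1+\varepsilon_j)-1\le e^{1/10}-1<\frac18 .$$

In particular, $\|G\|\le\frac98$.

We apply Lemma 3.1 to $(Y_0,\dots,Y_J)$, using the bound $q(u_j)$ for each variable of block $j$. By (5), we have $\sum_j2^j\sqrt{q(u_j)}\le\frac15$, so we may take $\kappa=\frac15$. Hence,

$$|\mathbb E\,G(Y_0,\dots,Y_J)-G(0)|\le\frac{\pi^2}2\cdot\frac1{25}\cdot\frac98<\frac14 .$$

The three errors add up to at most $\frac18+\frac18+\frac14=\frac12$. □

We write $R_2\Phi(\theta):=\Phi(\theta)-\Phi(0)-\partial_\theta\Phi(0)$.

**Theorem 3.3** Let $\Phi\in\mathcal T$ with $\|\Phi\|\le1$, let $\rho\ge1$, and let $\Lambda:=\log_2(2\rho)$. Let $\varphi$ be one of the functions

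$$\text{a) }\ \varphi(u)=\rho\,|u|,\qquad\text{b) }\ \varphi(u)=\Lambda^2u^2,\qquad\text{c) }\ \varphi(u)=u^2+|u|^3 .$$

Then, there are $p_i\ge0$ with $\sum p_i=1$ such that

$$|R_2\Phi(\theta)|\le C\sum_{i=1}^np_i\,\varphi(\theta_i)\qquad\text{for all }\theta\in[-\rho,\rho]^n. \tag{6}$$

The constant $C$ does not depend on $n$, $d$, $\rho$ or $\Phi$.

**Proof:** Take finitely many points $\theta^\nu\in[-\rho,\rho]^n$ and numbers $\mu_\nu\ge0$ with

$$\max_i\sum_\nu\mu_\nu\,\varphi(\theta_i^\nu)\le1. \tag{7}$$

We will bound the operator

$$L:=\sum_\nu\mu_\nu\big(\exp(\partial_{\theta^\nu})-I-\partial_{\theta^\nu}\big)$$

on $\mathcal T$, which satisfies $(L\Phi)(0)=\sum_\nu\mu_\nu R_2\Phi(\theta^\nu)$.

*1. A probabilistic representation.* Let $N_\nu$ be independent Poisson variables with means $t\mu_\nu$, and let

$$X(t):=\sum_\nu(N_\nu-t\mu_\nu)\,\theta^\nu .$$

All operators occurring in $L$ commute. Expanding the exponentials gives

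$$e^{tL}\Psi=\mathbb E\,\Psi(\,\cdot+X(t)),\qquad\Psi\in\mathcal T,\ t\ge0. \tag{8}$$

*2. Moments.* Let $b_l:=\max_i\sum_\nu\mu_\nu|\theta_i^\nu|^l$. By (7), we have in the three cases

a) $b_1\le1/\rho$, $\ b_2\le1$, $\ b_3\le\rho$;

b) $b_2\le\Lambda^{-2}$, $\ b_3\le\rho\Lambda^{-2}$;

c) $b_2\le1$, $\ b_3\le1$.

Let $0\le t\le1$, and let $Z=X_i(t)$. Then, $\mathbb E|Z|\le2tb_1$ and $\mathbb EZ^2\le tb_2\le1$. For $\psi(z)=|z|^3$, termwise differentiation of the Poisson series and Taylor's theorem give

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\,\mathbb E\,\psi(Z)&=\sum_\nu\mu_\nu\,\mathbb E\big(\psi(Z+\theta_i^\nu)-\psi(Z)-\theta_i^\nu\psi'(Z)\big)\\&\le3\sum_\nu\mu_\nu\big(\mathbb E|Z|+|\theta_i^\nu|\big)(\theta_i^\nu)^2\ \le\ 3(b_2+b_3).\end{aligned}$$

Hence, $\mathbb E|Z|^3\le3t(b_2+b_3)$. Since $\mathbb P(|Z|\ge u)\le u^{-l}\,\mathbb E|Z|^l$, the function $q$ belonging to $X(t)$ satisfies

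$$u^2q(u)\le6t\cdot\begin{cases}\min\{u/\rho,\ \rho/u\}&\text{in case a),}\\ \Lambda^{-2}\min\{1,\ \rho/u\}&\text{in case b),}\\ 1/u&\text{in case c).}\end{cases}$$

We sum the square roots over $u=u_j$. Cases a) and c) lead to geometric series. In case b), at most $4\Lambda$ indices satisfy $u_j\le\rho$, and the other terms form a geometric series. So the sum in (5) is at most $C\sqrt t$ in each case. By Lemma 3.2 and (8), there is an absolute constant $t_0\in(0,1]$ with

$$\|e^{tL}-I\|\le\tfrac12,\qquad0\le t\le t_0 .$$

*3. The norm of $L$.* We use the standard argument for uniformly continuous semigroups. The operator $U:=t_0^{-1}\int_0^{t_0}e^{tL}\,\mathrm dt$ satisfies $\|U-I\|\le\frac12$, and thus $\|U^{-1}\|\le2$. From $t_0LU=e^{t_0L}-I$ we get $\|L\|\le1/t_0$.

We apply this bound separately to the points with $R_2\Phi(\theta^\nu)\ge0$ and to the remaining points. By homogeneity in $\mu$, we obtain

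$$\sum_\nu\mu_\nu|R_2\Phi(\theta^\nu)|\le\frac2{t_0}\,\max_i\sum_\nu\mu_\nu\,\varphi(\theta_i^\nu) \tag{9}$$

for all $\mu_\nu\ge0$.

*4. The weights.* This step is the usual proof of Pietsch's domination theorem. Consider the finite matrix with entries

$$\frac2{t_0}\,\varphi(\theta_i^\nu)-|R_2\Phi(\theta^\nu)| .$$

By (9) and the minimax theorem, some probability vector $p$ satisfies (6), with $C=2/t_0$, at all the points $\theta^\nu$. For each fixed $\theta$, condition (6) defines a closed subset of the compact simplex of probability vectors. We have shown that finitely many of these subsets always intersect. Hence, all of them have a common point. □

## 4 Optimal slope enclosures for multivariate polynomials

Let $f$ have degree at most $d$ and $\|f\|\le1$. We set

$$\Phi(\theta):=f\big(\sin(\theta_1/d),\dots,\sin(\theta_n/d)\big),\qquad\gamma_i:=|\partial_i\Phi(0)| .$$

Then, $\Phi\in\mathcal T$ and $\|\Phi\|\le1$, and (4) gives $\sum\gamma_i\le1$.

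To $x\in Q$ we assign $\theta_i=d\arcsin x_i$. We have $f(x)=\Phi(\theta)$, $|\theta_i|\le2d|x_i|$ and $|\theta_i-dx_i|\le dx_i^2$. Because of $\partial_if(0)=d\,\partial_i\Phi(0)$, it follows that

$$|R_1f(x)|\le|R_2\Phi(\theta)|+\sum_i\gamma_i|\theta_i|, \tag{10}$$

$$|R_2f(x)|\le|R_2\Phi(\theta)|+d\sum_i\gamma_ix_i^2. \tag{11}$$

**Theorem 4.1** For all $n,d\ge1$ we have

$$\Gamma_{\rm t}(n,d)\asymp\Gamma_1(n,d)\asymp d\min\{d,\sqrt n\}.$$

**Proof:** By Lemma 2.6, it suffices to estimate $W_1$.

*1. Upper bound.* Let $\rho=2\min\{d,\sqrt n\}$. If $\|\theta\|_\infty\le\rho$, then (10) and Theorem 3.3 a) give

$$|R_1f(x)|\le2d\sum_i(C\rho\,p_i+\gamma_i)\,|x_i| .$$

These weights have sum at most $Cd\rho$.

The case $\|\theta\|_\infty>\rho$ can only occur if $\rho=2\sqrt n$. Then,

$$|R_1f(x)|\le2\le\frac1{\sqrt n}\sum_i|\theta_i|\le\frac{2d}{\sqrt n}\sum_i|x_i| .$$

Adding these weights increases the sum by $d\rho$. Hence, $W_1(f)\le Cd\rho$.

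*2. Lower bound.* Every overestimation factor is at least $1$, which settles $d=1$. For $d\ge2$, let $r=\lfloor d/2\rfloor$, $N=\min\{n,r^2\}$ and

$$f(x)=T_r\Big(1-\frac2N\sum_{i=1}^Nx_i^2\Big).$$

Then, $\|f\|=f(0)=1$. Let $s=\sqrt N\sin\frac1{2r}$, so that $s\le\frac{\sqrt N}{2r}\le\frac12$. For $i\le N$ we have $f(se^i)=\cos1$. Admissible weights must therefore satisfy $w_is\ge1-\cos1$, and we obtain

$$W_1(f)\ge2(1-\cos1)\,r\sqrt N\ge c\,d\min\{d,\sqrt n\}.\qquad\square$$

The remaining examples use the following two constructions.

**Remark 4.2** a) For $1\le k\le d$, let $r$ be the largest odd integer with $r\le d/k$. Then, $r\ge d/(3k)$. The polynomial

$$\tau(s):=\sin(r\arcsin s)=\pm T_r(s)$$

satisfies $\tau(0)=0$ and $\tau'(0)=r$. We apply $\tau$ to vectors componentwise. If $g$ has degree $k$ and $\|g\|\le1$, then $g\circ\tau$ has degree at most $d$ and $\|g\circ\tau\|\le1$. Every $y\in Q$ has the preimage $x\in Q$ given by $x_i=\sin(\frac1r\arcsin y_i)$, and

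$$|x_i|\le\frac2r\,|y_i|. \tag{12}$$

b) If $N$ is a power of two, $H$ denotes the Sylvester–Hadamard matrix of order $N$. It is symmetric, has entries $\pm1$, and satisfies $H^2=NI$. Hence, $\|Hz\|_2\le N$ for $z\in[-1,1]^N$.

**Theorem 4.3** For $n\ge1$ and $d\ge2$ we have

$$c\,d^2\le\Gamma_2(n,d)\le C\,d^2\log^2\big(2\min\{d,n\}\big).$$

**Proof:** With $\tau$ from Remark 4.2 for $k=2$, the polynomial $f(x)=\tau(x_1)^2$ satisfies $W_2(f)\ge r^2$. This proves the lower bound.

For the upper bound, let again $\rho=2\min\{d,\sqrt n\}$. If $\|\theta\|_\infty\le\rho$, we use Theorem 3.3 b). Otherwise, $\|\theta\|_\infty>2\sqrt n$, and the Cauchy–Schwarz inequality gives

$$|R_2\Phi(\theta)|\le2+|\partial_\theta\Phi(0)|\le3+|\partial_\theta\Phi(0)|^2\le\sum_i\Big(\frac1n+\gamma_i\Big)\theta_i^2 .$$

Together with (11), we get for all $x\in Q$

$$|R_2f(x)|\le Cd^2\sum_i\Big(\Lambda^2p_i+\frac1n+\gamma_i\Big)x_i^2 .$$

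Thus, $W_2(f)\le Cd^2\Lambda^2$, and Lemma 2.6 applies. □

**Theorem 4.4** For $n\ge1$ and $3\le k\le d$ we have

$$\Gamma_k(n,d)\asymp_kd^k\,n^{1-2/k}.$$

**Proof:** By Lemma 2.6, it suffices to estimate $W_k$.

*1. Upper bound.* We apply Theorem 3.3 c) with $\rho=2d$ and set $v_i:=\frac13(p_i+\gamma_i+\frac1n)$. Then, $\sum v_i\le1$ and $v_i\ge\frac1{3n}$. By (11),

$$|R_2f(x)|\le Cd^2\,(1+d\|x\|_\infty)\sum_iv_ix_i^2,\qquad x\in Q. \tag{13}$$

Write $x=sy$ with $\|y\|_\infty=1$, and let $h(s)=f(sy)$. By (3) and (13),

$$|\delta^2h(s)|\le A(1+d|s|)\ \text{ on }[-1,1],\qquad A=Cd^2\sum_iv_iy_i^2 .$$

We use Lemma 2.5 b) once and then Lemma 2.5 a) $k-3$ times. This gives $\|\delta^kh\|\le18dA\,(2d)^{k-3}$. By (3), we obtain

$$|R_kf(x)|\le C_k\,d^k\,\|x\|_\infty^{k-2}\sum_iv_ix_i^2 .$$

Let $B=(\sum_iv_i|x_i|^k)^{1/k}$. We have $\sum v_ix_i^2\le B^2$ by Hölder's inequality, and $\|x\|_\infty\le(3n)^{1/k}B$. Therefore,

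$$|R_kf(x)|\le C_k\,d^k\,n^{1-2/k}\sum_iv_i|x_i|^k ,$$

which is the required bound for $W_k(f)$.

*2. Lower bound.* Let $r$ and $\tau$ be as in Remark 4.2. For $n=1$, the polynomial $f=\tau^k$ satisfies $W_k(f)\ge r^k$.

For $n\ge2$, let $N$ be the power of two with $2N\le n<4N$. We call the first $2N$ variables $(y,z)$ and set

$$g(y,z):=\frac1{N^2}\sum_{i=1}^Ny_i^{k-2}\,(Hz)_i^2,\qquad f:=g\circ\tau .$$

By Remark 4.2, $\|f\|\le1$ and $\deg f\le d$. All monomials of $f$ have degree at least $k$, so $R_kf=f$.

Consider admissible weights with sum $W$, and let $w_i$ be the weight of the $i$-th variable, $i\le N$. With $\varepsilon=N^{-1/k}$ we have $g(e^i,\varepsilon He^i)=\varepsilon^2$. At the preimage (12) of this point, admissibility gives

$$\varepsilon^2\le(2/r)^k\,(w_i+\varepsilon^kW).$$

Averaging over $i=1,\dots,N$ yields $N^{-2/k}\le(2/r)^k\cdot2W/N$. Hence,

$$W_k(f)\ge\tfrac12\,(r/2)^k\,N^{1-2/k}\ge c_k\,d^k\,n^{1-2/k}.\qquad\square$$

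**Remark 4.5** A bound independent of $n$ does not extend to the nonsmooth expressions admitted in [14]. The function $f(x)=\max_i|x_i|$ has range $[0,1]$ and satisfies $f(e^i)-f(0)=1$. As in the proof of Lemma 2.6, every tuple for it has $\operatorname{diam}S_{m;2}\ge n$.

## 5 The componentwise and the automatic computation

We now compare Theorem 4.1 with the two methods of [14, Section 5].

### Componentwise tuples

Fix an order of the variables, and let $A_i$ be the set of indices that come after $i$. The method of [14, Remark 5.10] produces intervals $\delta F_{x_0;i}$ and $\delta_2F_i$ with

$$f(x+se^i)-f(x)\in\delta F_{x_0;i}\,s+\delta_2F_i\,s^2 \tag{14}$$

for all $s\in[-1,1]$ and all $x\in Q$ that vanish outside $A_i$. With an enclosure $F_{x_0;n}$ of $f(0)$, the resulting range enclosure is

$$S_{c;2}=F_{x_0;n}+\sum_i\delta F_{x_0;i}\,[-1,1]+\sum_i\delta_2F_i\,[0,1].$$

The first-order form $S_{c;1}$ corresponds to $\delta_2F_i=0$.

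**Definition 5.1** We define $\Gamma_{\rm c}(n,d)$ as in Definition 2.4, using $S_{c;2}$. The infimum runs over all orders of the variables and all intervals satisfying (14), however they are computed.

**Theorem 5.2** For $n\ge1$ and $d\ge3$ we have $\Gamma_{\rm c}(n,d)\asymp dn$. The same holds for $S_{c;1}$.

**Proof:** Let $\lambda_i$ be the supremum of $|f(x+se^i)-f(x)|/|s|$ over the points in (14) with $s\neq0$.

If $\|f\|\le1$, then $\lambda_i\le2d$ by Lemma 2.5 a). The choice $F_{x_0;n}=f(0)$, $\delta F_{x_0;i}=[-\lambda_i,\lambda_i]$, $\delta_2F_i=0$ proves the upper bound.

On the other hand, (14) implies

$$\operatorname{diam}S_{c;2}\ge\sum_i\big(|\delta F_{x_0;i}|+|\delta_2F_i|\big)\ge\sum_i\lambda_i .$$

Let $r$ and $\tau$ be as in Remark 4.2 for $k=3$. If $n<512$, we take $f(x)=\tau(x_1)$, for which $\lambda_1\ge r\ge c\,dn$. Otherwise, let $N\ge512$ be the largest power of two with $N\le n$, and let

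$$g(y):=\frac1{N^2}\sum_{l=1}^Ny_l\,(Hy)_l^2,\qquad f:=g\circ\tau .$$

Again, $\|f\|\le1$ and $\deg f\le d$.

Consider any order of the variables. Let $i$ be one of the $N/2$ earliest indices among $1,\dots,N$. Then, $A:=A_i\cap\{1,\dots,N\}$ has at least $N/2$ elements. We set $y_l=H_{il}$ for $l\in A$ and $y_l=0$ otherwise. Then, $(Hy)_i=|A|$ and $\|Hy\|_1\le N^{3/2}$. Therefore,

$$\begin{aligned}N^2\big(g(y+e^i)-g(y)\big)&=(|A|+H_{ii})^2+\sum_{l\in A}y_l\big(2H_{li}(Hy)_l+1\big)\\&\ge(N/2-1)^2-2N^{3/2}-N\ \ge\ N^2/8 .\end{aligned}$$

The preimages (12) of $y$ and $y+e^i$ have the form $x$ and $x+se^i$, where $x$ vanishes outside $A_i$ and $0<s\le2/r$. Hence, $\lambda_i\ge r/16$ for $N/2$ indices, and $\operatorname{diam}S_{c;2}\ge rN/32\ge c\,dn$. □

### Automatically computed tuples

We call a function expression *smooth* if it is built from constants, variables, the operations $+,-,\cdot,/$ and twice continuously differentiable elementary functions. We assume that the rules of [14, Definition 3.7] can be applied to it on $Q$, in their multivariate form from [14, Section 5].

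**Theorem 5.3** For $n\ge1$ and $d\ge2$, there is a nonconstant polynomial $f$ of degree at most $d$ such that the tuple computed from any smooth expression for $f$ satisfies

$$\operatorname{diam}S_{m;2}\ge c\,d^2\sqrt n\,\operatorname{diam}f(Q).$$

**Proof:** For each subexpression $u$, the computed tuple satisfies $u(0)\in U_{x_0}\subseteq U_x$ and $\nabla u(0)\in\delta U_{x_0}\cap\delta U$. We show by induction that $\delta_2U$ contains a matrix $M_u$ with $M_u+M_u^T=u''(0)$.

For constants and variables we take $M_u=0$, and sums and differences are immediate. The other rules are listed below, each with a matrix that it contains. All functions are evaluated at $0$.

| $w$ | $\delta_2W$ | $M_w$ |
|---|---|---|
| $uv$ | $\delta_2U\,V_{x_0}+U_x\,\delta_2V+\delta U\,\delta V_{x_0}^T$ | $vM_u+uM_v+\nabla u\nabla v^T$ |
| $u/v$ | $(\delta_2U-W_{x_0}\,\delta_2V-\delta W\,\delta V^T)/V_{x_0}$ | $(M_u-wM_v-\nabla w\nabla v^T)/v$ |
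| $\varphi(u)$ | $\delta\varphi(U_x;U_{x_0})\,\delta_2U+\delta_2\varphi(U_x;U_{x_0})\,\delta U_{x_0}\,\delta U^T$ | $\varphi'(u)M_u+\frac12\varphi''(u)\nabla u\nabla u^T$ |

In the last row, the two slope enclosures of $\varphi$ contain $\varphi'(u(0))$ and $\frac12\varphi''(u(0))$, respectively, because $u(0)$ lies in both $U_x$ and $U_{x_0}$. The product, quotient and chain rules give $M_w+M_w^T=w''(0)$ in each row.

Consequently,

$$\operatorname{diam}S_{m;2}\ge\sum_{i,j}|(\delta_2F)_{ij}|\ge\frac12\sum_{i,j}|\partial_i\partial_jf(0)|. \tag{15}$$

Let $N$ be the largest power of two with $N\le n$. Let $g(y)=N^{-3/2}\,y^THy$ and $f=g\circ\tau$, with $\tau$ from Remark 4.2 for $k=2$. Then, $\|f\|\le1$, and the Hessian of $f$ at $0$ in the first $N$ variables is $2r^2N^{-3/2}H$. The right-hand side of (15) equals $r^2\sqrt N\ge c\,d^2\sqrt n$. □

## 6 Conclusion

For polynomials and the midpoint as center, we have found the worst-case overestimation of the best second-order slope tuple, up to absolute constants. For fixed degree it is bounded in the number of variables. In contrast, the componentwise method can lose a factor of order $n$ already for cubics, for every order of the variables. The automatically computed second-order form can lose a factor of order $\sqrt n$ already for quadratics, for every smooth expression. Slopes of order $k\ge3$ lose $n^{1-2/k}$ in the worst case even when they are chosen optimally.

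Two questions remain open. We do not know whether the logarithm in Theorem 4.3 is necessary. Furthermore, the weights in Theorem 3.3 come from a minimax argument with large absolute constants, and we have not determined for which polynomials nearly optimal weights can be computed efficiently.
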